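# A Sharp Lower Bound for Exact Signal Scanning with ReLU Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact dense scanning by fragmentation evaluates each kernel of a convolutional network about once per sample. This is shown to be optimal in the worst case, including the leading constant, against circuits of any depth with arbitrary piecewise Lipschitz gates. Let a gate with $r$ real arguments cost $r-1$. For scalar kernels with filter sizes $c_j$ and strides $k_j$, fragmentation spends $A=\sum_j(c_j+k_j-2)$ per output on long signals. For every architecture and every $\eta>0$, an explicit ReLU network is constructed on which every circuit spends at least $(1-\eta)A$. With larger kernels, the bound extends to algorithms with free branching and addressing. A nearly tight trade-off between cost and parallel depth is also proved. All lower bounds are unconditional.

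## I. Introduction

Many signal processing systems apply one function to every window of a long signal. When that function is a Convolutional Neural Network (CNN), neighboring windows have intermediate results in common, and much work is saved by computing these only once. Pooling limits the saving, because each alignment of the window with the pooling grid produces its own intermediate signal.

Giusti *et al.* [2] store these signals as fragments, while Li *et al.* [3] interleave them and dilate the filters. Thom and Gritschneder [1] prove that both methods are exact, that they use equally many kernel evaluations, and that they never use more than window-by-window evaluation. They also observe that strided convolution brings no speedup to their method. This analysis compares particular methods. It leaves open whether a method that computes entirely different intermediate quantities could be faster.

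For linear networks such a method exists. With $L$ layers of stride two and window length $B=2^L$, fragmentation spends $\log B$ operations per output. The scan is then a convolution, and the recent Fourier transform algorithm of [4] reduces this to $O((\log B)^{1-\delta})$ with $\delta=10^{-13}$.

Known obstructions do not exclude a similar gain for nonlinear networks. The communication bounds of Demmel and Dinh [5] fix the arithmetic to be performed. The bounds of Clifford and Jalsenius [6] require each output before the next sample arrives. Identifiability theorems [7], [8] compare networks that share an activation function. Filom *et al.* [9], following an idea of Hilbert, allow arbitrary smooth gates, but derive constraints for a given wiring. Reductions from shifting gave logarithmic bounds per sample under the network coding conjecture [10], which has been refuted [11]. The substitute used in [12] gives only the square root of a logarithm and is also conditional.

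The present paper contributes three results.

1. For every architecture there is a ReLU network on which fragmentation is optimal up to a factor $1-\eta$ among all circuits. It consists of copies of one residual block with $O(\eta^{-1}\log(A+2))$ rectifiers. For stride-two layers alone, this is $O(\eta^{-1}\log\log B)$.
2. With larger blocks, the bound holds for adaptive algorithms. For stride-two layers alone and large enough blocks, not a single kernel evaluation can be saved.
3. For stride-two layers with only two rectifiers per block, the cost per output at depth $d\le L/3$ is $B^{1/d}$ up to logarithmic factors. At depth $O(L)$ it is $\Omega(L)$.

The idea is that weight sharing does not survive differentiation. A suitable input selects an independent slope at every position of every layer, and a correct circuit must reproduce all the resulting Jacobians. The folding maps used for this follow [13], [14]. Bounding the degree of the variety generated by a circuit goes back to Strassen [15] and to Heintz and Sieveking [16], and counting grid points on a variety to Heintz and Schnorr [17]. Here the degree is kept small by probing the Jacobians with only $A+1$ test signals. The depth trade-off uses the dimension measure of Shoup and Smolensky [18].

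Section II fixes the model. Section III constructs the networks and reduces the problem to linear circuits. Section IV proves the sharp bound, and Sect. V treats bounded depth. Section VI covers max-pooling and the scope of the results, and Sect. VII concludes.

## II. Prerequisites

This section recalls processing chains, defines the competing algorithms, and lists the tools that are quoted. Logarithms are to base two, and $[a]:=\{1,\dots,a\}$.

### A. Processing Chains

An *architecture* consists of positive integers $c_j,k_j$ for $j\in[L]$. Write $k_j^*:=k_1\cdots k_j$ with $k_0^*=1$, and

$$A:=\sum_{j=1}^L(c_j+k_j-2),\qquad B:=1+\sum_{j=1}^L k_{j-1}^*(c_j+k_j-2).$$

It is assumed that $A\ge1$. A *scalar processing chain* has kernels $f_j\colon\mathbb R^{c_j}\to\mathbb R$ and $g_j\colon\mathbb R^{k_j}\to\mathbb R$. Its $j$-th layer applies $f_j$ in a sliding fashion and then $g_j$ to non-overlapping blocks, so that a window of $B$ samples is reduced to one number. The *dense scan* $F\colon\mathbb R^D\to\mathbb R^n$ lists this number for all $n:=D-B+1\ge1$ windows of a signal. The *binary architecture* has $c_j=1$ and $k_j=2$, hence $A=L$ and $B=2^L$.

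By the appendix on dilated application in [1], $F$ is obtained by applying $f_1,g_1,\dots,f_L,g_L$ in turn at all feasible positions, with the arguments of $f_j$ and $g_j$ spaced $k_{j-1}^*$ apart. Each kernel is evaluated at most $D$ times. Fragmentation uses the same number of evaluations when $k_L^*$ divides $n$, and otherwise first appends fewer than $B$ samples.

### B. Circuits and Algorithms

**Definition 1.** A *gate* with $r\ge1$ arguments is a real function whose domain is a countable union of subsets of $\mathbb R^r$, on each of which it is Lipschitz. Its *cost* is $r-1$. A *circuit* is a finite sequence of nodes. The first $D$ are the input samples, every further node applies a gate to earlier nodes, and $n$ nodes are designated as outputs. The cost of a circuit is the total cost of its gates. Its *depth* is the largest number of gates with $r\ge2$ on a directed path.

Arithmetic operations, roots, exponentials, maxima, signs, rounding and all Lipschitz functions are gates. Constants and all other unary gates are free. For a chain whose kernels are gates, the dilated evaluation is a circuit of cost at most $AD$. Both methods of [1] therefore cost $A$ per output as $D\to\infty$.

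**Definition 2.** An *adaptive algorithm* of cost $s\in\mathbb N$ for $F$ is a countable family of circuits of cost at most $s$ such that, for every $\xi\in(-1,1)^D$, at least one member is defined at $\xi$ and outputs $F(\xi)$. A *circuit for $F$* is such a family with a single member.

A program on a real random-access machine whose operations are gates has countably many terminating execution paths, and each is a circuit. Definition 2 thus covers such programs and charges nothing for branching or addressing.

### C. Tools from Algebraic Geometry

A *variety* is a Zariski closed subset of a complex affine space. Its degree is the sum of the degrees of its irreducible components.

**Proposition 1.** The following statements hold.

(a) $\deg(V\cap W)\le\deg V\cdot\deg W$ and $\deg(\mathbb C^a\times V)=\deg V$. The Zariski closure of a linear image of $V$ has degree at most $\deg V$ [19].

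(b) The affine Segre variety $\{(w,z,w\otimes z):w\in\mathbb C^a,\ z\in\mathbb C^b\}$ has degree $\binom{a+b}{a}$ [20].

(c) For a polynomial map from an irreducible variety $W$ to a variety $V$, every component of a nonempty fiber has dimension at least $\dim W-\dim V$ [20].

(d) Let $Q\ne0$ be a polynomial in $N$ variables and let $S\subset\mathbb C$ be finite and nonempty. The average order of vanishing of $Q$ over $S^N$ is at most $\deg Q/|S|$ [21].

## III. Rectifier Cascades and Their Jacobians

This section constructs networks with a large grid of Jacobians. It then shows that every algorithm for them yields linear circuits for the whole grid.

### A. Construction

Fix $t\ge1$ and let $p_1,\dots,p_t$ be the first $t$ odd primes. Put

$$\psi_p(y):=p\max(y,0)+2\max(-y,0)-1,\qquad \varphi:=\psi_{p_t}\circ\dots\circ\psi_{p_1}.$$

The *residual block* $\beta(u,v):=u+2\varphi(v)$ has $2t$ rectifiers and integer weights.

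**Definition 3.** Let $h_1,\dots,h_A$ be positive integers. Put $D_a:=D-h_1-\dots-h_a$ and assume $n:=D_A\ge1$. The *cascade* with these dilations maps $y^0:=\xi$ to $y^A$, where

$$y^a_i:=\beta\big(y^{a-1}_i,\ y^{a-1}_{i+h_a}\big)\qquad(a\in[A],\ i\in[D_a]).$$

Every architecture has a chain whose dense scan is a cascade. Let $\beta_1$ be the identity and

$$\beta_r(x_1,\dots,x_r):=\beta\big(\beta_{r-1}(x_1,\dots,x_{r-1}),\ \beta_{r-1}(x_2,\dots,x_r)\big).$$

Applying $\beta_r$ with spacing $h$ amounts to $r-1$ cascade steps of dilation $h$. The *rectifier chain* $f_j:=\beta_{c_j}$, $g_j:=\beta_{k_j}$ therefore has as its dense scan the cascade in which $k_{j-1}^*$ is listed $c_j+k_j-2$ times. In the binary architecture, each layer is a pointwise ReLU network followed by a strided two-tap convolution, and $h_a=2^{a-1}$.

For an array $\lambda=(\lambda_{a,i})$ with $a\in[A]$ and $i\in[D_a]$, let $J(\lambda)$ be the $n\times D$ matrix of the linear recursion

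$$y_i^a=y_i^{a-1}+\lambda_{a,i}\,y^{a-1}_{i+h_a}.\tag{1}$$

With $h(I):=\sum_{a\in I}h_a$ and $I_{>a}:=\{b\in I:b>a\}$, unrolling (1) gives

$$(J(\lambda)\xi)_i=\sum_{I\subseteq[A]}\xi_{i+h(I)}\prod_{a\in I}\lambda_{a,\,i+h(I_{>a})}.\tag{2}$$

By unique factorization, the set of slopes

$$S:=\Big\{2\,(-2)^{t-|I|}\prod_{i\in I}p_i\ :\ I\subseteq[t]\Big\}$$

has $q:=2^t$ elements.

**Lemma 1.** For every array $\lambda$ with entries in $S$, the cascade is affine with Jacobian $J(\lambda)$ on some nonempty open subset of $(-1,1)^D$.

*Proof.* Every $z\in(-1,1)$ has the preimages $(z+1)/p\in(0,1)$ and $-(z+1)/2\in(-1,0)$ under $\psi_p$. Near them, $\psi_p$ is affine with slope $p$ and $-2$, respectively. Hence for every $z\in(-1,1)$ and $\sigma\in S$ there is a $v\in(-1,1)$ with $\varphi(v)=z$ near which $2\varphi$ is affine with slope $\sigma$.

Start from $y^A:=0$ and work backwards. Given $y^a\in(-1,1)^{D_a}$, set $y_i^{a-1}:=0$ for $i\le h_a$. For $i=1,\dots,D_a$ in this order, choose $y^{a-1}_{i+h_a}$ as such a point $v$ for

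$$z=\tfrac12\big(y_i^a-y_i^{a-1}\big)\in(-1,1),\qquad\sigma=\lambda_{a,i}.$$

The cascade maps the resulting $y^0$ through exactly these signals. By continuity, all blocks stay in the chosen affine pieces on a neighborhood of $y^0$. ∎

### B. Reduction to Linear Circuits

A *weighting* of a circuit replaces each gate by a linear combination of its arguments. The circuit then computes a matrix.

**Lemma 2.** Given an adaptive algorithm for the cascade and an array $\lambda$ with entries in $S$, some weighting of some member of the algorithm computes $J(\lambda)$.

*Proof.* Let $U$ be the open set from Lemma 1. Choose a member and one Lipschitz piece for each of its gates, and extend each piece to a Lipschitz function on the whole space [22]. The possible choices give countably many circuits with globally Lipschitz gates. The subsets of $U$ on which they agree with the cascade are closed in $U$ and cover $U$. By Baire's theorem, one of them contains a ball.

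All nodes of that circuit are Lipschitz functions of the input. By Rademacher's theorem [22], they are all differentiable at some point of the ball. Consider a gate and a direction annihilated there by the differentials of all its arguments. A step of length $\varepsilon$ in this direction changes the arguments by $o(\varepsilon)$, and hence also the value of the gate. The differential of the gate's node is therefore a linear combination of the differentials of its arguments. These coefficients form a weighting that computes the Jacobian $J(\lambda)$. ∎

**Definition 4.** A *linear circuit with $m$ steps* starts with registers holding $0,\xi_1,\dots,\xi_D$. Step $v$ creates a register $z_v:=u_v+w_vu'_v$, where $u_v,u_v'$ are specified earlier registers and $w_v$ is a parameter. The last $n$ registers are the outputs. The matrix computed for $w\in\mathbb C^m$ is denoted by $M(w)$.

There are at most $(D+m)^{2m}$ linear circuits with $m$ steps.

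**Lemma 3.** For every circuit of cost at most $s$ there is a linear circuit with $s+n$ steps with the following property. If a weighting computes $J$ and $\mu\in\mathbb C^n$, then $\operatorname{diag}(\mu)J$ is a limit of matrices $M(w)$.

*Proof.* Suppose first that no weight vanishes. Inductively, each node is a nonzero multiple of a register that depends only on the wiring. Indeed, a gate with $r$ arguments has a value

$$\alpha_1u_1+\dots+\alpha_ru_r=\alpha_1\Big(u_1+\tfrac{\alpha_2}{\alpha_1}u_2+\dots+\tfrac{\alpha_r}{\alpha_1}u_r\Big)$$

with registers $u_i$ and nonzero numbers $\alpha_i$, and the bracket takes $r-1$ steps. Add idle steps to reach $s$ steps. Then $n$ steps of the form $0+wu$ restore the output factors and multiply them by $\mu$. Finally, every weighting is a limit of weightings without zeros. ∎

## IV. Computational Complexity at Unrestricted Depth

A linear circuit with few steps generates a variety of small dimension. Such a variety could still contain any given finite set, so its degree has to be controlled as well. This section does so and derives the main result.

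### A. Counting Jacobians

The columns of a matrix $X\in\mathbb C^{D\times\kappa}$ will serve as test signals.

**Lemma 4.** For a linear circuit with $m$ steps, the graph of $w\mapsto M(w)X$ and the Zariski closure of its image both have degree at most $(e(\kappa+1))^m$.

*Proof.* Run the circuit on each column of $X$ with the same parameters $w$, and collect the created registers in $z\in\mathbb C^{m\kappa}$. The runs are described by equations $z_{v,\nu}=u_{v,\nu}+w_vu'_{v,\nu}$, in which $u_{v,\nu}$ and $u'_{v,\nu}$ are constants or coordinates of $z$. These equations are affine linear in $(w,z,w\otimes z)$. Both varieties in the claim are thus closures of linear images of an affine linear section of a Segre variety. Proposition 1(a) and (b) bound their degrees by $\binom{m+m\kappa}{m}\le(e(\kappa+1))^m$. ∎

Write $\theta:=(\lambda,\mu)\in\mathbb C^N$, where $N:=n+\sum_{a=1}^AD_a$, and define

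$$K(\theta):=\operatorname{diag}(\mu)J(\lambda),\qquad\Phi(\theta):=K(\theta)X.$$

By (1), $K$ is itself computed by a linear circuit with $N$ steps.

**Lemma 5.** Let $G\subseteq S^N$ be a set of points at which the differential of $\Phi$ has rank at least $\rho$. If the cascade has an adaptive algorithm of cost $s$, and $m:=s+n$, then

$$|G|\le P\cdot(e(\kappa+1))^{N+m}\cdot q^{\,N-\rho+m}$$

with $P=(D+m)^{2m}$. For a single circuit, this holds with $P=1$.

*Proof.* For a linear circuit with $m$ steps, let $V$ be the Zariski closure of $\{M(w)X\}$, so that $\dim V\le m$. By Lemmas 2 and 3, at most $P$ such varieties cover $\Phi(S^N)$. It suffices to count the $\theta\in G$ with $\Phi(\theta)\in V$ for one of them.

Let $\Gamma$ be the graph of $\Phi$ and put $W:=\Gamma\cap(\mathbb C^N\times V)$. Lemma 4 and Proposition 1(a) give $\deg W\le(e(\kappa+1))^{N+m}$.

Let $W'$ be a component of $W$ through a point $(\theta,\Phi(\theta))$ with $\theta\in G$. By the implicit function theorem, the fiber of $\Phi$ through $\theta$ has local dimension at most $N-\rho$. Proposition 1(c), applied to the projection $W'\to V$, yields

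$$\dim W'\le N-\rho+m.$$

Finally, an irreducible variety $Z\subseteq\Gamma$ has at most $\deg Z\cdot q^{\dim Z}$ points with $\theta\in S^N$. This is clear if $Z$ is a point. Otherwise some coordinate of $\theta$ is nonconstant on $Z$, because $\Gamma$ is a graph. Fixing this coordinate to any of the $q$ values in $S$ leaves components of smaller dimension and of total degree at most $\deg Z$, and induction applies. Summing over the components $W'$ proves the claim. ∎

### B. Choice of the Test Signals

Lemma 5 is strongest when few test signals give a large rank. Geometric sequences achieve this.

**Lemma 6.** For $\kappa=A+1$ there is a matrix $X$ such that the differential of $\Phi$ has rank at least $n\kappa-2n\kappa A/q$ at half or more of the points of $S^N$.

*Proof.* It is first shown that the rank equals $n\kappa$ at some point of $\mathbb C^N$. Let $\varepsilon>0$. For $\nu\in\{0,\dots,A\}$, let the $\nu$-th test signal have the samples $\varepsilon^{(2\nu+1)p}$, $p\in[D]$. Substitute $\lambda_{a,i}=\varepsilon^{-2ah_a}\tilde\lambda_{a,i}$. Then (2) becomes

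$$\Phi_{i,\nu}=\varepsilon^{(2\nu+1)i}\,\mu_i\sum_{I\subseteq[A]}\ \prod_{a\in I}\varepsilon^{(2\nu+1-2a)h_a}\,\tilde\lambda_{a,\,i+h(I_{>a})}.$$

The exponent $(2\nu+1-2a)h_a$ is negative for $a>\nu$ and positive for $a\le\nu$. The lowest power of $\varepsilon$ therefore occurs only for $I=\{\nu+1,\dots,A\}$. After division by this power, $\Phi_{i,\nu}$ is a polynomial in $\varepsilon,\tilde\lambda,\mu$. Its value at $\varepsilon=0$ is

$$\Psi_{i,\nu}:=\mu_i\prod_{a>\nu}\tilde\lambda_{a,\,i+o_a},\qquad o_a:=h_{a+1}+\dots+h_A.$$

Now $\mu_i=\Psi_{i,A}$ and $\tilde\lambda_{a,i+o_a}=\Psi_{i,a-1}/\Psi_{i,a}$, and these are $n\kappa$ distinct variables. Hence the differential of $\Psi$ has rank $n\kappa$ at the all-ones point. The rank persists for small $\varepsilon>0$, and rescaling coordinates does not change it. Fix such an $\varepsilon$.

Some $n\kappa\times n\kappa$ submatrix of the Jacobian of $\Phi$ thus has a determinant $Q\neq0$. The entries of $\Phi$ have degree at most $A+1$, so $\deg Q\le n\kappa A$. If the submatrix has corank $c$ at a point, constant invertible row operations make $c$ of its rows vanish there, and $Q$ vanishes to order at least $c$. By Proposition 1(d), the average corank over $S^N$ is at most $n\kappa A/q$. Markov's inequality finishes the proof. ∎

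### C. The Sharp Bound

**Theorem 1.** Consider a cascade with $A$ steps and $2t$ rectifiers per block, in particular the dense scan of the rectifier chain of any architecture.

(a) Every circuit for it has cost

$$s\ \ge\ An-\frac{10\,AD\log(A+2)}{t}.$$

(b) Every adaptive algorithm for it has cost

$$s\ \ge\ An-\frac{14\,AD\log\big((A+2)D\big)}{t}.$$

*Proof.* Put $\ell:=\log(A+2)$. Both claims are trivial unless $s\le An$ and $t>10\ell$, so assume these. Let $\kappa:=A+1$, $m:=s+n$ and $\Delta:=2n\kappa A/q$. By Lemma 6, Lemma 5 applies with $|G|\ge q^N/2$ and $\rho=n\kappa-\Delta$. Since $n\kappa-m=An-s$, taking logarithms gives

$$t\,(An-s)\le t\Delta+1+(N+m)\log\big(e(A+2)\big)+\log P.$$

Here $N,m\le\kappa D\le2AD$ and $\log(e(A+2))\le2\ell$. Moreover, $t2^{-t}\le2^{-t/2}\le(A+2)^{-5}$, so that $t\Delta\le AD$. Consequently,

$$t\,(An-s)\le10AD\ell+\log P.$$

Setting $P=1$ proves (a). For (b), use $\log P=2m\log(D+m)\le4AD\log((A+2)D)$. ∎

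With $t=\lceil10\eta^{-1}\log(A+2)\rceil$, every circuit costs at least $A(n-\eta D)$. This network does not depend on $D$, and the bound tends to $(1-\eta)A$ per output. For every architecture, the supremum over scalar chains of the optimal circuit cost per output on long signals is therefore exactly $A$.

In the binary architecture, even the boundary terms can be matched.

**Corollary 1.** Fix the binary architecture and a length $D$ such that $B$ divides $n$. For all sufficiently large $t$, every adaptive algorithm for the dense scan of the rectifier chain has cost at least

$$\sum_{j=1}^L(D-2^j+1).$$

This is exactly the number of evaluations of the kernels $g_j$ made by fragmentation.

*Proof.* Let $X$ be the identity, so that $\Phi=K$. Since $n\ge B$, each $i\in[D_a]$ can be written as $i=o+2^au$ with $o\in[n]$ and $0\le u<B/2^a$. Binary expansions are unique, so (2) shows that $K_{o,i}$ is a monomial and that

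$$\lambda_{a,i}=K_{o,\,i+h_a}/K_{o,i},\qquad\mu_o=K_{o,o}.$$

The differential of $\Phi$ therefore has rank $N$ on all of $S^N$. Lemma 5 gives

$$q^{N-m}\le(D+m)^{2m}(e(D+1))^{N+m}.$$

For large $t$, this excludes every $m<N$. Hence $s\ge N-n=\sum_aD_a$, and $D_a=D-2^a+1$. ∎

## V. Computational Complexity at Bounded Depth

On a parallel processor, layers may be fused to reduce the number of rounds. In the binary architecture, fusing groups of at most $\lceil L/d\rceil$ layers into single gates gives depth at most $d$ and cost at most $2dB^{1/d}D$. The case $d=1$ treats every window separately, and $d=L$ is fragmentation. The next result shows that this family is close to optimal, already for $t=1$.

**Theorem 2.** Consider the rectifier chain of the binary architecture with any $t\ge1$. If a circuit for its dense scan has depth at most $d$ and cost $s$, then

$$\text{(a)}\quad s\ge\frac{nL}{16\log(1+6d/L)},\qquad\qquad\text{(b)}\quad s\ge\frac{d^2B^{1/d}}{16L}\,n\quad\text{if }d\le L/3.$$

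*Proof.* The proof counts linearly independent products of Jacobian entries in two ways.

For $I\subseteq[n]$, place particles on $O_L:=I$ and proceed for $a=L,\dots,1$ as follows. Call $i\in O_a$ *free* if $i+h_a\notin O_a$. Choose a set $E_a$ of free positions and move their particles, so that

$$O_{a-1}:=(O_a\setminus E_a)\cup(E_a+h_a).$$

Particles never collide, and $O_a\subseteq[D_a]$. Let $H(I)$ be the number of possible histories $(E_L,\dots,E_1)$. If the particle starting at $o$ ends at $p(o)$, then (2) gives

$$\prod_{o\in I}J(\lambda)_{o,\,p(o)}=\prod_{a=1}^L\prod_{i\in E_a}\lambda_{a,i}.\tag{3}$$

Different histories give different multilinear monomials. As $|S|\ge2$, these are linearly independent functions on the arrays $\lambda$ with entries in $S$.

*Upper bound on $H(I)$.* For each such $\lambda$, fix a weighting from Lemma 2. Absorb each chain of unary gates into the wire that follows it, or into a factor attached to an output. At most $2s$ wires remain, since $r\le2(r-1)$ for $r\ge2$. Each entry $J(\lambda)_{o,p}$ is the factor of output $o$ times a fixed polynomial of degree at most $d$ in the wire weights.

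All products (3) share the same output factors. Hence $H(I)$ is at most the number of monomials of degree at most $d|I|$ in $2s$ variables. For $0<x<1$, the sum of $x^{\deg}$ over all monomials in $2s$ variables is $(1-x)^{-2s}$. It follows that

$$\log H(I)\le d|I|\log\frac1x+2s\log\frac1{1-x}.\tag{4}$$

*Lower bound on $H(I)$.* Include each element of $[n]$ in $I$ independently with probability $\alpha$. Let each free particle move independently with probability $1/2$. The entropy of the history given $I$ is the expected number of free positions, summed over all $a$. It is at most $\mathbb E\log H(I)$.

Fix $a$, write $h:=h_a$, and put $\pi_i:=\Pr(i\in O_a)$ for $i\in\mathbb Z$. All earlier moves and freeness tests involve distances divisible by $2^a$. The restrictions of $O_a$ to the residue classes modulo $2^a$ are therefore independent. As $h=2^{a-1}$, position $i$ is free with probability $\pi_i(1-\pi_{i+h})$, and

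$$\Pr(i\in O_{a-1})=\pi_i-\tfrac12\pi_i(1-\pi_{i+h})+\tfrac12\pi_{i-h}(1-\pi_i).$$

The right-hand side is nondecreasing in each of its three variables on $[0,1]^3$, and it equals $\alpha$ when all three do. By induction, $\pi_i\le\alpha$ at every stage. Since $\sum_i\pi_i=\alpha n$, each stage has at least $\alpha(1-\alpha)n$ free positions in expectation. Together with (4), this yields

$$\alpha(1-\alpha)nL\le\alpha nd\log\frac1x+2s\log\frac1{1-x}.\tag{5}$$

For (a), take $\alpha=1/2$ and $x=2^{-L/(4d)}$. Then $1/(1-x)\le1+1/\ln(1/x)\le1+6d/L$, and (5) gives $nL/8\le2s\log(1+6d/L)$.

For (b), take $\alpha=d/L$ and $x=4B^{-1/d}\le1/2$. Then $\log(1/(1-x))\le2x$, and (5) gives $\alpha nd\le4sx$. ∎

## VI. Max-Pooling and the Scope of the Results

### A. Networks with Max-Pooling

The rectifier chains use strided residual blocks as pooling kernels. Ordinary max-pooling does not remove the difficulty.

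**Corollary 2.** For every architecture with $A':=\sum_j(c_j-1)\ge1$, there is a two-channel ReLU network with channel-wise max-pooling such that exact scanning of all real input signals obeys both bounds of Theorem 1 with $A'$ in place of $A$.

*Proof.* Let $f_j$ map $c_j$ samples $(u_i,v_i)$ to

$$\big(\beta_{c_j}(u_1-v_1,\dots,u_{c_j}-v_{c_j})+v_1,\ v_1\big).$$

Feed in $v_i:=-Ci$ and $u_i:=\xi_i+v_i$ with $\xi\in(-1,1)^D$. As long as every earlier pooling kernel has returned its first argument, the sample at position $i$ has the form $(y_i-Ci,-Ci)$, where $y_i$ is bounded independently of $C$ and $\xi$. For large $C$ both channels are decreasing, so the next pooling kernel also returns its first argument.

Up to the constants $-Ci$, the first output channel is thus the cascade in which $k_{j-1}^*$ is listed $c_j-1$ times, applied to an initial segment of $\xi$. The remaining samples of $\xi$ can be set to zero. All these substitutions are unary gates, so Theorem 1 applies. ∎

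### B. Discussion

Some regularity of the gates is necessary. If arbitrary functions were allowed, $D-1$ applications of a bijection $\mathbb R^2\to\mathbb R$ would pack the signal into one number, and unary functions would read off all outputs.

Nonlinear kernels are necessary as well. Every architecture satisfies $B\le\prod_j(c_j+k_j-1)\le2^A$. Block convolution with the transform of [4] therefore scans long signals with any linear scalar chain at cost $O(A^{1-\delta})$ per output.

The bounds are worst-case statements about exact real arithmetic. They do not exclude faster methods for a particular trained network or for approximate evaluation, and they do not address the cost of mixing many channels.

## VII. Conclusions

For every architecture with scalar kernels, the cost per output attained in [1] is the worst-case complexity of exact scanning, and ReLU networks with small blocks come arbitrarily close to it. In particular, the observation in [1] that strides save no work in a dense scan holds in the worst case for every circuit. At unrestricted depth, the proof needs blocks whose size grows like $\log A$. It remains open whether one fixed block forces cost $\Omega(A)$ per output there, as it does at depth $O(L)$ in the binary architecture.
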